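\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{array,amsmath,amssymb,amsthm}
\usepackage[margin=0.75in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of the Goldrup--Phillipson Theorem\\ on Convex Codes with Five Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A neural code records which groups of neurons fire together, and it is open convex if these groups can be produced by convex open firing regions. Goldrup and Phillipson proved that a code on five neurons is open convex exactly when it has no local obstructions, provided its simplicial complex is not of one exceptional isomorphism type. Their proof combines a computer enumeration of 157 simplicial complexes with 21 individual realizations. We give a proof that needs no enumeration and no drawings. It uses two constructions, both given by explicit linear inequalities and checked by hand.
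\end{abstract}

\section{Introduction}\label{sec:intro}

A place cell is a neuron that fires when an animal is in a particular, roughly convex, part of its environment. The groups of place cells that fire together make up a \emph{neural code}. This leads to a geometric question: Can we tell from a code whether convex open sets could have produced it?

One necessary condition is topological, namely that the code have no \emph{local obstructions}. This condition is also sufficient on at most four neurons \cite{curtoetal}, but Lienkaemper, Shiu, and Woodstock found a five-neuron code for which it is not \cite{lien}. Goldrup and Phillipson, who call this code $C4$, proved that the condition is sufficient for every five-neuron code whose simplicial complex is not isomorphic to that of $C4$ \cite[Theorem 3.1]{gp}. They start from the computer-generated list in \cite{lien} of the 157 connected complexes on five vertices. General results settle all but 22 of these. One of the 22 is the exception, and each of the other 21 receives its own realization, usually as a drawing. We know of no earlier proof that avoids such a catalog.

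In this paper, we replace the list and the catalog by two constructions. In any case not settled by the general results, the link of some neuron is a path through the other four. Only three pairs of neurons are non-adjacent along this path, and our main construction uses one linear form for each pair. It applies unless a certain triangle is present and another is absent. In that situation, a few half-planes do the job.

Section \ref{sec:background} gives the definitions and the general results. Section \ref{sec:open} proves the theorem. Section \ref{sec:unstable}, which is not needed for that proof, recovers the three codes of \cite{gp} that are open convex but not closed convex. We close with some questions in Section \ref{sec:conclusion}.

\section{Background and previous results}\label{sec:background}

A \emph{neural code} on $n$ neurons is a family $C$ of subsets of $[n]=\{1,\dots,n\}$, called \emph{codewords}, with $\emptyset\in C$. We write $123$ for $\{1,2,3\}$. Given sets $U_1,\dots,U_n\subseteq\R^m$, let $U_\sigma=\bigcap_{i\in\sigma}U_i$, and call $\{i: x\in U_i\}$ the \emph{word} at the point $x$. The code $C$ is \emph{open convex} (or \emph{closed convex}) if it is the set of words of a family of open (or closed) convex sets. The empty word needs no attention, since it can always be created by intersecting all the sets with a large ball.

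The \emph{simplicial complex} $\Delta=\Delta(C)$ consists of all subsets of codewords. Its maximal faces are its \emph{facets}, and they belong to $C$. We call $C$ \emph{max intersection-complete} if every intersection of facets belongs to $C$. The \emph{link} of a face $\sigma$ is
\[
Lk_\Delta(\sigma)=\{\tau : \tau\cap\sigma=\emptyset,\ \tau\cup\sigma\in\Delta\}.
\]
The code has \emph{no local obstructions} if each $\sigma\in\Delta\setminus C$ has a contractible link. This form of the definition, which is the one used in \cite{gp}, comes from \cite[Theorem 1.3]{curtoetal}. The exceptional complex $\Delta(C4)$ has facets $2345$, $123$, $124$, and $145$.

We need three general facts, all of which are also used in \cite{gp}. Part 1 below is from \cite{giusti,curtoetal}. Part 2 (\emph{monotonicity}) and Part 3 are due to Cruz, Giusti, Itskov, and Kronholm \cite{openclosed}. We include short versions of the known proofs.

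\begin{prop}\label{prop:known}
Let $C$ be a neural code.
\begin{itemize}
\item[1.] An open convex $C$ has no local obstructions.
\item[2.] Suppose a family of open convex sets has all of its words in $C$, and every facet of $\Delta(C)$ is one of its words. Then $C$ is open convex.
\item[3.] A max intersection-complete $C$ is open convex.
\end{itemize}
\end{prop}

\begin{proof}
1. If $\sigma\in\Delta\setminus C$, the nonempty convex set $U_\sigma$ is the union of the sets $U_\sigma\cap U_j$ with $j\notin\sigma$, and their nerve is $Lk_\Delta(\sigma)$. By the nerve theorem, the nerve of finitely many open convex sets is homotopy equivalent to their union. So the link is contractible.

2. We add the missing codewords $\sigma$ one at a time. Since $\sigma$ lies in a facet, $U_\sigma$ contains an open ball, say with center $p$ and radius $r$. Replace each $U_i$ by $\{(x,t): x\in U_i,\ t>|x-p|\}$, with the extra condition $t>r$ when $i\notin\sigma$. The word at $(x,t)$ is $\emptyset$ if $t\le|x-p|$, it is $\sigma$ if $|x-p|<t\le r$, and otherwise it is the old word at $x$.

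3. Take one coordinate $x_F$ for each facet $F$, and define $U_i$ by requiring $\sum_F x_F>0$, and $x_F<0$ whenever $i\notin F$. At a point with positive coordinate sum, the word is the intersection of the facets $F$ with $x_F\ge0$. Elsewhere it is empty. Part 2 now applies.
\end{proof}

\section{Open convex codes on five neurons}\label{sec:open}

\subsection{Reduction to a path}

Our starting point was observed in the proof of \cite[Theorem 5.7]{lien}, by inspecting the complexes on at most four vertices. We give a direct argument.

\begin{lem}\label{lem:path}
Let $C$ be a code on five neurons that has no local obstructions and is not max intersection-complete. Then the neurons can be named $v,a,b,c,d$ so that the facets containing $v$ are $vab$, $vbc$, and $vcd$.
\end{lem}

\begin{proof}
Let $\sigma\notin C$ be an intersection of facets. Its link $L$ is contractible and has at most four vertices. No vertex lies in all facets of $L$, because the facets containing $\sigma$ intersect in $\sigma$.

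Suppose $L$ contains a triangle $T$. Then $L$ has a fourth vertex, and $L$ is the union of $T$ and the cone from that vertex over a subcomplex $K$ of $T$. Euler characteristics give $1=\chi(L)=2-\chi(K)$, so $K$ is a vertex, an edge, two edges, or all of $T$. In each case some vertex lies in all facets of $K$, and hence in all facets of $L$, a contradiction.

So $L$ is a tree that is not a star. It is therefore a path $a-b-c-d$, and $\sigma$ is the fifth neuron $v$.
\end{proof}

If $abcd$ is also a face, then the complex is isomorphic to $\Delta(C4)$. Until Theorem \ref{thm:main}, we therefore fix a code $C$ as in Lemma \ref{lem:path} and assume that $abcd\notin\Delta=\Delta(C)$.

We call the pairs $ac$, $bd$, and $ad$ \emph{chords}, whether or not they are faces. Every facet without $v$ contains a chord. Our assumptions are preserved by the \emph{reflection} $a\leftrightarrow d$, $b\leftrightarrow c$.

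All faces have at most three vertices, and $C$ has no local obstructions. Hence $C$ contains every triangle of $\Delta$, every edge lying in at least two triangles, and every vertex whose link (a graph) is disconnected or has a cycle. In particular, $vab,vb,vbc,vc,vcd\in C$. We will also use the following consequences and their reflections.

\begin{lem}\label{lem:words}
The code $C$ contains
\begin{itemize}
\item[1.] every subset of a chord that is a facet;
\item[2.] $b,ab,bc,abc$, if $abc\in\Delta$;
\item[3.] $c,ac,cd,acd$, if $abc,acd\in\Delta$;
\item[4.] $a,ad,abd$, if $abc,acd,abd\in\Delta$.
\end{itemize}
\end{lem}

\begin{proof}
If a chord $ij$ is a facet, the link of $i$ contains both $v$ and the isolated vertex $j$, so it is disconnected. In Parts 2, 3, and 4, the links of $b$, $c$, and $a$ contain the cycles $(a,v,c)$, $(v,b,a,d)$, and $(b,c,d)$, respectively. These cycles also show that each listed edge lies in two triangles.
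\end{proof}

\subsection{One linear form for each chord}

The first construction is modeled on the proof of Proposition \ref{prop:known}(3), with chords in the role of facets.

\begin{prop}\label{prop:chords}
The code $C$ is open convex if
\begin{equation}\label{eq:star}
acd\in\Delta\ \Rightarrow\ abc\in\Delta
\qquad\text{and}\qquad
abd\in\Delta\ \Rightarrow\ bcd\in\Delta.
\end{equation}
\end{prop}

\begin{proof}
For a chord $e$, let $N(e)\subseteq abcd$ be the union of the faces containing $e$, so that $N(e)=\emptyset$ if $e\notin\Delta$. If $e$ lies in exactly one triangle, call the third vertex of that triangle the \emph{apex} of $e$. Condition \eqref{eq:star} says that every apex is $b$ or $c$. For $x=(x_a,x_b,x_c,x_d)\in\R^4$, put
\[
f_{ac}=x_a+x_c,\qquad f_{bd}=x_b+x_d,\qquad f_{ad}=-x_b-x_c,
\]
and define the open convex sets
\begin{align*}
X&=\{x\in\R^4: f_{ac}+f_{bd}<0,\ \text{and } x_k>3f_e \text{ whenever $e$ has apex $k$}\},\\
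U_v&=\{x\in X: f_e<0\text{ for all chords } e\},\\
U_i&=\{x\in X: x_i>0,\ \text{and } f_e<0\text{ whenever } i\notin N(e)\}\qquad (i=a,b,c,d).
\end{align*}
These definitions respect the reflection. We first show that the word $w$ at any $x\in X$ is in $C$. Call a chord $e$ \emph{active} if $f_e\ge0$ at $x$.

If no chord is active, then $w$ contains $v$ and at least one of $b,c$, and it contains neither $ac$ nor $bd$. So $w$ is one of $vab,vb,vbc,vc,vcd$. Otherwise,
\begin{equation}\label{eq:word}
w=\{i: x_i>0\}\cap\bigcap_{e\text{ active}}N(e).
\end{equation}
If some active chord $e$ lies in no triangle, then $N(e)$ is empty or is the facet $e$, and $w\in C$ by Lemma \ref{lem:words}(1). So assume that every active chord lies in a triangle. There are two possibilities.

\emph{Some active chord $e$ has an apex.} By reflection, let the apex be $b$. Then $e$ is $ac$ or $ad$, and in both cases $acd\notin\Delta$. The other triples in $abcd$ all contain $b$, so $b\in N(e')$ for every active chord $e'$. Since $x_b>3f_e\ge0$, we get $b\in w\subseteq e\cup\{b\}$. If $e=ac$, then $w\in C$ by Lemma \ref{lem:words}(2). If $e=ad$, then $w\in C$ by \eqref{eq:star} and the reflection of Lemma \ref{lem:words}(3).

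\emph{Every active chord lies in two triangles.} Now $w=\{i:x_i>0\}$, and $w\neq abcd$ because $f_{ac}+f_{bd}<0$. If $ad$ is active, then all four triples in $abcd$ are faces by \eqref{eq:star}, so Lemma \ref{lem:words} and its reflection put every proper subset of $abcd$ in $C$. If $ad$ is not active, then $w$ contains $b$ or $c$. By reflection, let $ac$ be active. Then $f_{bd}<0$, so $w$ does not contain $bd$. Thus $b\in w\subseteq abc$ or $c\in w\subseteq acd$, and $w\in C$ by Lemma \ref{lem:words}(2,3).

It remains to show that each facet is a word. Up to reflection, every facet appears below, next to a point that produces it.
\[
\begin{array}{|c|c|c|}
\hline
\text{Facet} & (x_a,x_b,x_c,x_d) & (f_{ac},f_{bd},f_{ad})\\
\hline
vab & (1,3,-2,-4) & (-1,-1,-1)\\
vbc & (-2,1,1,-2) & (-1,-1,-2)\\
ac\text{ or }abc & (1,7,1,-10) & (2,-3,-8)\\
ad & (1,-2,-2,1) & (-1,-1,4)\\
abd & (1,10,-13,1) & (-12,11,3)\\
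\hline
\end{array}
\]
We check that the point lies in $X$ when the listed set is a facet. In every row $f_{ac}+f_{bd}<0$, and $x_b,x_c>3f_e$ for each inactive chord $e$. Now consider the active chords. In the third row, an apex of $ac$ must be $b$, and $7>6$. In the fourth, the facet $ad$ has no apex. In the fifth, $bd$ has no apex by \eqref{eq:star}, while an apex of $ad$ must be $b$, and $10>9$. The word at each point is the stated facet, directly in the first two rows and by \eqref{eq:word} in the others. Proposition \ref{prop:known}(2) completes the proof.
\end{proof}

\subsection{Half-planes}

The second construction starts from a fan of lines. Concurrent lines are already noted in \cite[Section 4.3]{gp} as a feature of three of the realizations given there. A similar fan gives the closed realization of $C4$ in \cite[Proposition 3.1]{liu}.

\begin{prop}\label{prop:plane}
The code $C$ is open convex if $abd\in\Delta$ and $bcd\notin\Delta$.
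\end{prop}

\begin{proof}
The triangles $vcd,vbc,vab,abd$ are facets, and any other facet contains $ac$. Also $ab\in C$, since it lies in two triangles. We again verify the hypotheses of Proposition \ref{prop:known}(2). Let $\beta=1$ if $abc\in\Delta$ and $\beta=0$ otherwise, and take the following half-planes in $\R^2$:
\[
U_v=\{x<-2y\},\quad U_c=\{x<0\},\quad U_a=\{x>-y\},\quad U_b=\{x>y-\beta\},\quad U_d=\{y>\beta\}.
\]
Along a horizontal line, the words from left to right are
\begin{align*}
&vc,\ vbc,\ vb,\ vab,\ ab &&\text{if } y<0, \text{ where } y-\beta<0<-y<-2y;\\
&vcd,\ cd,\ acd,\ ad,\ abd &&\text{if } y>\beta, \text{ where } -2y<-y<0<y-\beta.
\end{align*}
For $y\ge0$, a word containing $v$ contains $c$ and not $a$. So in the strip $0\le y\le\beta$, each word is $vc$, $vbc$, or a subset of $abc$. When $\beta=0$ this strip is a line, and its words are $vc,\emptyset,ab$.

\emph{Suppose $acd\in\Delta$.} Then $cd$ and $ad$ each lie in two triangles, so they are in $C$. If $\beta=1$, every subset of $abc$ is in $C$ by Lemma \ref{lem:words}, and $abc$ is the word at $p=(-\frac1{20},\frac1{10})$. Thus all words are in $C$ and all facets occur.

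\emph{Suppose $acd\notin\Delta$.} Let $\varepsilon=1$ if $ac\in\Delta$ and $\varepsilon=0$ otherwise, so that $\beta\le\varepsilon$. Intersect $U_v$ and $U_c$ with $\{x<\varepsilon-6y\}$, intersect $U_a$ and $U_b$ with $\{x>2y-\varepsilon\}$, and replace $U_d$ by $\{y>\varepsilon\}$.

Nothing changes where $y\le0$. Where $y>\varepsilon$, the new inequalities imply the old ones, and the words are $vcd,d,abd$. Here $d\in C$, because its link consists of the disjoint edges $vc$ and $ab$. In the strip $0\le y\le\varepsilon$, a word containing $v$ is still $vc$ or $vbc$. If $\varepsilon=0$ we are done, so let $\varepsilon=1$ and consider the words without $v$ in this strip.
\begin{itemize}
\item If $\beta=0$, a point of $U_b$ has $x>y\ge0$, so its word is $ab$. All other words are subsets of the facet $ac$, which is the word at $p$. They are in $C$ by Lemma \ref{lem:words}(1).
\item If $\beta=1$, then within the strip $U_b$ is given by $x>2y-1$, so it contains $U_a$. It also contains $U_c\setminus U_v$: there $-2y\le x<1-6y$, which gives $y<\frac14$ and $x\ge-2y>2y-1$. So each nonempty word is one of $b,ab,bc,abc$, and is in $C$ by Lemma \ref{lem:words}(2). The facet $abc$ is the word at $p$. \qedhere
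\end{itemize}
\end{proof}

\subsection{The classification}

Together, the two constructions give the theorem of Goldrup and Phillipson.

\begin{thm}[{\cite[Theorem 3.1]{gp}}]\label{thm:main}
For five-neuron codes $C$ with $\Delta(C)\not\cong\Delta(C4)$, being open convex is equivalent to having no local obstructions.
\end{thm}

\begin{proof}
One direction is Proposition \ref{prop:known}(1). For the other, let $C$ have no local obstructions. By Proposition \ref{prop:known}(3), we may assume that $C$ is not max intersection-complete. Name the neurons as in Lemma \ref{lem:path}. Since $\Delta(C)\not\cong\Delta(C4)$, we have $abcd\notin\Delta(C)$. If \eqref{eq:star} holds, apply Proposition \ref{prop:chords}. If it fails, then after a reflection if necessary, $abd$ is a face and $bcd$ is not, so Proposition \ref{prop:plane} applies.
\end{proof}

A code is \emph{3-sparse} if no codeword has more than three elements. Since $\Delta(C4)$ has a facet of size four, we also recover the following.

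\begin{cor}[{\cite[Theorem 3.2]{gp}}]
On five neurons, a 3-sparse code without local obstructions is open convex.
\end{cor}

\section{The three unstable codes}\label{sec:unstable}

Goldrup and Phillipson call a code \emph{unstable} if it is open convex but not closed convex, and they give three examples on five neurons. With $S=\{vcd,vbc,vab,abd,vc,vb,ab,\emptyset\}$, these are
\[
C6=S\cup\{d\},\qquad C10=S\cup\{d,a,c,ac\},\qquad C15=S\cup\{cd,acd,ad\},
\]
where $(v,a,b,c,d)$ is $(1,3,2,5,4)$ for $C6$ and $C15$, and $(3,2,4,1,5)$ for $C10$. The argument below is the minimum-distance method of \cite{openclosed,gp}. A common treatment of the three codes already appears in \cite[Section 5]{chan}.

\begin{thm}[{\cite[Theorem 4.1]{gp}}]
The codes $C6$, $C10$, and $C15$ are unstable.
\end{thm}

\begin{proof}
They are the codes of the three families with $\beta=0$ in the proof of Proposition \ref{prop:plane}, so they are open convex. (For $C10$, the words $c$, $ac$, and $a$ occur on the line $y=\frac1{10}$.)

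Suppose one of them is realized by closed convex sets. The codewords show that
\[
U_v\subseteq U_b\cup U_c,\qquad U_b\subseteq U_v\cup U_a,\qquad U_{vbd}=U_{vac}=\emptyset.
\]
Choose $p\in U_{vcd}$ and $q\in U_{abd}$. The segment $M=[p,q]$ lies in $U_d$, so it misses the nonempty closed set $U_{vb}$. Let $r$ be a point of $U_{vb}$ nearest to $M$. The segment $[r,p]$ lies in $U_v$, so it is covered by the closed sets $U_b$ and $U_c$, and it meets both. By connectedness, some point $r'=(1-t)r+tp$ of it lies in $U_{vbc}$. Since $\dist(r',M)\le(1-t)\dist(r,M)$, minimality forces $t=0$. Hence $r\in U_c$. The same argument for $[r,q]\subseteq U_b\subseteq U_v\cup U_a$ gives $r\in U_a$. This contradicts $U_{vac}=\emptyset$.
\end{proof}

\section{Conclusion and future research}\label{sec:conclusion}

We proved the Goldrup--Phillipson theorem from one lemma about links and two explicit families of convex sets. In terms of the catalog in \cite{gp}, Proposition \ref{prop:plane} handles the complexes of $C6$, $C10$, $C12$, $C15$, and $C21$, and Proposition \ref{prop:chords} handles the other sixteen non-exceptional complexes at once. The drawings in \cite{gp} also give information about minimal embedding dimensions, which is not part of Theorem \ref{thm:main} and which we have not tried to recover.

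On six neurons, even a 3-sparse code with no local obstructions can fail to be open convex, and the example in \cite[Proposition 4.13]{wheels} again has a neuron whose link is a path. This suggests two questions. Which conditions on the chords of a longer path allow a construction like that of Proposition \ref{prop:chords}? Is there a similar construction when the link is a tree?

\end{document}
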